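# The exact accuracy of the Kim filter in high-dimensional Markov-switching dynamic matrix factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a Markov-switching dynamic factor model is a sum over exponentially many regime paths. In practice it is replaced by the collapsed likelihood of Kim (1994). We determine the error of this replacement for a panel of $N$ series observed at $n$ dates. A deterministic inequality bounds the error per observation by a multiple of $N^{-3}$ when the loadings switch, and of $N^{-6}$ when only the factor dynamics switch. Both exponents are attained. In the second case, under Gaussian errors, Kim's model and the true model merge in total variation if and only if $n=o(N^{12})$. Kim's estimator of the dynamics, computed jointly with the unknown loadings, is an efficient estimator plus an explicit bias of order $N^{-6}$. The bias is nonzero on an open set of models, where the estimator is inconsistent for every large fixed $N$. The corresponding threshold is $N^6$ for the interacting multiple model filter and $N^{6d}$ for collapsing at depth $d$.

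*Keywords:* Matrix time series, Markov-switching model, Kim filter, Approximate maximum likelihood

## 1 Introduction

Trade flows and many other economic data are recorded as a matrix at each date. The matrix factor model of Wang, Liu and Chen (2019) reduces such a series to a small factor matrix. Yuan, Xu, Kong and Guo (2025) let the loadings and the factor autoregression depend on a hidden Markov chain. Their Markov-switching dynamic matrix factor (Ms-DMF) model carries the business cycle models of Diebold and Rudebusch (1996) and Chauvet (1998) to large matrix panels.

With $M$ regimes, the exact filter after $n$ observations has $M^n$ Gaussian components. The filter of Kim (1994), which goes back to Harrison and Stevens (1976), keeps $M$ of them by matching two moments at each step. Yuan et al. (2025) run these recursions, but their consistency proof concerns the exact likelihood. Urga and Wang (2024) point to the same exponential cost and leave the factor dynamics out of the likelihood. Barigozzi and Massacci (2025) also leave the dynamics unspecified.

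The evidence on the collapsing error has been numerical. Kim and Kang (2019) observe that the error had not been examined rigorously, and find Kim's likelihood practically identical to a particle filter likelihood. Hashimzade et al. (2024) compare it by simulation with the interacting multiple model (IMM) filter of Blom and Bar-Shalom (1988).

General perturbation theory bounds the error of a filter by its local errors (Boyen and Koller, 1998; Le Gland and Oudjane, 2004; Del Moral and Gerber, 2026). Limit theorems for approximate likelihood estimators let the numerical resolution grow with $n$ (Olsson and Rydén, 2007; Huang, Li and Yao, 2026). As we recall it, a working paper of C. Li does the same with the number of retained regimes. We know of no result giving the size of the error, or the distribution of the estimator, for Kim's filter as it is actually run.

In this paper, we give both for large panels, with three main results.

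First, we bound the likelihood error for every data set, uniformly in the parameters and in the number of regimes. This covers the full Ms-DMF model and allows any misspecification.

Second, for common loadings we find the exact Kullback–Leibler rate and its constant.

Third, in the same model we derive the limit distribution of the joint estimator of the dynamics, with no upper bound on $n$. The table summarizes the outcome for $N=pq$ series. No condition in it can be weakened in general.

| Likelihood | Order of the bias | Efficient when |
|---|---|---|
| Hamilton filter on estimated factors | $N^{-1}$ | $n=o(N^2)$ |
| IMM filter | $N^{-3}$ | $n=o(N^6)$ |
| Kim filter | $N^{-6}$ | $n=o(N^{12})$ |
| Collapsing at depth $d$ | $N^{-3d}$ | $n=o(N^{6d})$ |

The exponent six has a simple source. The regime $s_{t-1}$ moves the filtered factor by $N^{-1}$ at date $t-1$, and by $N^{-2}$ at date $t$, when Kim's filter discards it. Matching two moments then leaves a third cumulant of order $N^{-6}$.

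Section 2 sets out the model and Section 3 defines the filters and the estimator. Section 4 states the assumptions and results. Section 5 works out an example and Section 6 concludes. The proofs are in the Supplementary Material.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,c'>0$ and $\rho\in(0,1)$ may change between occurrences.

## 2 Markov-switching Dynamic Matrix Factor Model

The $p\times q$ observations and the $k_1\times k_2$ factors satisfy
$$Y_t=R_{s_t}F_tC_{s_t}^\top+E_t,\qquad F_t=B_{s_t}+\Phi_{s_t}F_{t-1}\Gamma_{s_t}^\top+\Xi_t. \tag{1}$$
Here $s_t$ is a Markov chain on $[M]=\{1,\dots,M\}$ with transition matrix $P=(p_{jk})$. Given the chain, the errors are independent, with $\mathrm{vec}(E_t)\sim \mathcal N(0,\sigma^2I)$ and $\mathrm{vec}(\Xi_t)\sim \mathcal N(0,Q_{s_t})$. We take $F_0=0$ and $s_0$ uniform.

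The *common-loading model* is the case $R_k=R$, $C_k=C$. It is the model in Remark 1 of Yuan et al. (2025). Vector factor models are the case $q=k_2=1$.

### 2.1 The Vector Representation

Put $N=pq$, $r=k_1k_2$, $y_t=\mathrm{vec}(Y_t)$ and $f_t=\mathrm{vec}(F_t)$. Let $\Lambda_k=C_k\otimes R_k$, $\beta_k=\mathrm{vec}(B_k)$ and $A_k=\Gamma_k\otimes\Phi_k$. In regime $k$, the factor has the transition density $\phi_k(\cdot\mid f)$ of $\mathcal N(\beta_k+A_kf,Q_k)$. Define the factor scores and their noise level by
$$x_t^{(k)}=(\Lambda_k^\top\Lambda_k)^{-1}\Lambda_k^\top y_t,\qquad \Omega_k=\sigma^2(\Lambda_k^\top\Lambda_k)^{-1},\qquad \varepsilon=\max_k\|\Omega_k\|.$$
The dynamic parameter is $\vartheta=\{(\beta_k,A_k,Q_k)_{k\le M},P\}$.

### 2.2 The Identification Problem

In the common-loading model we impose $R^\top R=pI$ and $C^\top C=qI$, so that $\vartheta$ absorbs the scale. Put $U=(C\otimes R)/\sqrt N$ and $z_t=y_t/\sqrt N$. The scores $x_t=U^\top z_t$ follow the *reduced model*
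$$x_t=f_t+\sqrt\varepsilon\,\xi_t,\qquad \xi_t\sim \mathcal N(0,I_r),\qquad \varepsilon=\sigma^2/N. \tag{2}$$

All likelihoods below are invariant under relabelling of the regimes and under rotations $F_t\mapsto O_1F_tO_2^\top$ with $O_1,O_2$ orthogonal. To compare an estimate with the truth, we rotate it so that $\widehat R^\top R^0$ and $\widehat C^\top C^0$ are symmetric and positive semidefinite. We then choose the labelling closest to $\vartheta^0$.

## 3 Estimation

### 3.1 The collapsed filters

The Kalman step in regime $k$ maps a mean and covariance $(m,V)$ to
$$m'=x_t^{(k)}-\Omega_kS^{-1}\big(x_t^{(k)}-\beta_k-A_km\big),\qquad V'=\Omega_k-\Omega_kS^{-1}\Omega_k, \tag{3}$$
where $S=Q_k+\Omega_k+A_kVA_k^\top$.

The filter of *depth* $d$ stores one weighted Gaussian for each label. After step $t$, the label is $(s_{t-d+2},\dots,s_t)$ if $d\ge2$, and $s_{t+1}$ if $d=1$. Regimes with negative index are independent uniform dummies. The filter starts with $m=0$, $V=0$ and the prior weights of the labels. Step $t$ is as follows.

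1. Append the next regime to each label in all $M$ ways, and multiply the weight by the transition probability.
2. Apply (3) with $k=s_t$, and multiply the weight by the Gaussian predictive density of $y_t$.
3. Delete $s_{t-d+1}$ from the labels. Merge the components with equal labels into one Gaussian with the same total weight, mean and covariance.

Depth 1 is the IMM filter and depth 2 is Kim's filter. Depth $d\geq2$ is the generalized pseudo-Bayesian filter of order $d$.

Let $\ell_n^{(d)}$ be the logarithm of the total weight after step $n$. Then $\exp\ell_n^{(d)}$ is a probability density for the data. The exact log-likelihood $\ell_n$ is obtained by never merging.

### 3.2 The collapsed likelihood estimator

Let $l_t^{(d)}(\vartheta,\varepsilon;x)$ and $l_t(\vartheta,\varepsilon;x)$ be the collapsed and exact log predictive densities in model (2). In the common-loading model,
$$\ell_n^{(d)}=\sum_{t=1}^n l_t^{(d)}(\vartheta,\sigma^2/N;U^\top z)-\frac{n(N-r)}2\log\sigma^2-\frac N{2\sigma^2}\sum_{t=1}^n\big(|z_t|^2-|U^\top z_t|^2\big)+\text{const}. \tag{4}$$
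The same identity links $\ell_n$ and $l_t$. The estimator $(\widehat R,\widehat C,\widehat\sigma^2,\widehat\vartheta^{(d)})$ is any global maximizer of (4).

## 4 Assumptions and asymptotic results

### 4.1 Assumptions

Fix $c_0\in(0,1)$.

**Assumption A.** For all $k$, $|\beta_k|\le c_0^{-1}$, $\|A_k\|\le c_0^{-1}$ and $c_0I\preceq Q_k\preceq c_0^{-1}I$.

**Assumption B.**

(1) The parameter $\vartheta$ ranges over a compact set $\Theta$ on which Assumption A holds and $p_{jk}\ge c_0$.

(2) The set $\Theta$ is invariant under relabelling and rotation, and is a smooth manifold without boundary near $\vartheta^0$.

(3) The variance $\sigma^2$ ranges over $[c_0,c_0^{-1}]$, and $\sigma_0^2$ is an interior point.

**Assumption C.**

(1) The data follow the common-loading model, with $M\ge2$, $r$, $\vartheta^0$ and $\sigma_0^2$ fixed.

(2) The triples $(\beta_k^0,A_k^0,Q_k^0)$ are distinct.

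(3) All $A_k^0$ are strict contractions in one norm on $\mathbb R^r$.

**Assumption D.** $N\to\infty$, and $n\ge N^{a_0}$ for some $a_0>0$.

Theorem 1 uses only Assumption A. Assumption B(2) permits restrictions such as nonzero Kronecker products or equal $Q_k$. Differences and derivatives in $\vartheta$ near $\vartheta^0$ are taken in a local chart. Assumption D only absorbs logarithms, and $n$ may grow arbitrarily fast.

### 4.2 Asymptotic results

**Theorem 1 (Likelihood error for arbitrary data).** *Let Assumption A hold and $\varepsilon\le c_0^2/2$. Put $\iota=1$ for common loadings and $\iota=0$ otherwise. For every $d\geq 1$, $n$, $M$, $P$ and $y_1,\dots,y_n$,*
$$\big|\ell_n^{(d)}-\ell_n\big|\le c\,\varepsilon^{3(d-1+\iota)}\sum_{t=1}^n\Big(1+\max_k|x_t^{(k)}|\Big)^{3d+3},$$
*where $c$ depends only on $c_0$, $r$ and $d$.*

Suppose that $\Lambda_k^\top\Lambda_k\succeq c_0NI$ and $\sigma^2\le c_0^{-1}$. Then $\varepsilon\le c/N$ and $|x_t^{(k)}|\le c|y_t|/\sqrt N$. If the entries of the data have bounded ninth moments, it follows that
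$$\sup\big|\ell_n^{(2)}-\ell_n\big|=\begin{cases}O_p(n/N^3)&\text{for switching loadings},\\ O_p(n/N^6)&\text{for common loadings}.\end{cases}$$
The supremum is over all such parameters, including the loadings and $M$.

When this bound vanishes, Kim's filter reproduces the exact likelihood ratio statistics, information criteria and posteriors up to $o_p(1)$. This requires neither stationarity, separation of the regimes nor correct specification.

At $\varepsilon=0$, every $l_t^{(d)}$ equals the log predictive density $h_t$ of the filter of Hamilton (1989). Put
$$W_t=\lim_{\varepsilon\downarrow0}\varepsilon^{-3d}\big(l_t^{(d)}-l_t\big).$$
Formula (C.1) below gives this limit explicitly. Evaluate $\partial_\vartheta h_t$ and $W_t$ at $\vartheta^0$ on the stationary factor path, and let the starting date tend to $-\infty$. Denote the limits by $S_t^*$ and $W_t^*$, and define
$$\mathcal I=\mathbb E\big[S_t^*S_t^{*\top}\big],\qquad \omega_d^2=\mathbb E\big[W_t^{*2}\big],\qquad b_d=-\mathcal I^{-1}\mathbb E\big[S_t^*W_t^*\big].$$
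The matrix $\mathcal I$ is the Fisher information when the factors are observed (Douc, Moulines and Rydén, 2004).

**Proposition 1.** *Under Assumptions A–C, these limits exist and have all moments, and $\mathcal I$ is nonsingular. If some $A_k^0$ is invertible, then $\omega_d>0$ for every $d$.*

In the next two theorems, $\varepsilon=\sigma_0^2/N$. Let $\mathbb P_n$ and $\mathbb P_n^{(d)}$ have densities $\exp\ell_n$ and $\exp\ell_n^{(d)}$ at the true parameter.

**Theorem 2 (Exact rate and threshold).** *Under Assumptions A–D, with some $A_k^0$ invertible,*
$$\mathrm{KL}\big(\mathbb P_n\,\|\,\mathbb P_n^{(d)}\big)=\tfrac12\omega_d^2\,n\varepsilon^{6d}\{1+o(1)\}.$$
*If $n\varepsilon^{6d}\to\lambda\in[0,\infty]$, the total variation distance between the two laws tends to $\Pr(|Z|\le\omega_d\sqrt\lambda/2)$, where $Z$ is standard normal.*

Thus, in every such model, Kim's approximation is undetectable exactly when $n=o(N^{12})$.

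**Theorem 3 (Limit distribution and bias).** *Under Assumptions A–D,*
$$\widehat\vartheta^{(d)}-\vartheta^0=n^{-1/2}Z_n+\varepsilon^{3d}b_d+o_p\big(n^{-1/2}+\varepsilon^{3d}\big),\qquad Z_n\Rightarrow \mathcal N(0,\mathcal I^{-1}).$$
*In particular:*

*(1) If $n=o(N^{6d})$, then $\sqrt n(\widehat\vartheta^{(d)}-\vartheta^0)\Rightarrow \mathcal N(0,\mathcal I^{-1})$.*

*(2) If $b_d\ne0$, the condition in (1) is also necessary. Moreover, for every sufficiently large fixed $N$, the estimator is inconsistent as $n\to\infty$.*

Below the threshold, the estimator is as precise as maximum likelihood with observed factors, although the loadings are unknown. Section 5 shows that $b_d\neq0$ occurs for every $d$.

The regime probabilities can be obtained with the same accuracy. Multiply by $e^\lambda$ the weights with $s_t=k$ at step $t$, and put $\widetilde w_{t|n}^{(k)}=\partial_\lambda\ell_n^{(2)}|_{\lambda=0}$. One pass of reverse-mode differentiation gives all these numbers. For $t=n$ they are Kim's filtered probabilities.

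**Proposition 2.** *Let Assumptions A–C hold, $N\to\infty$, and $n\le N^K$ for some $K$. Then, uniformly in the parameters,*
$$\max_{t,k}\big|\widetilde w_{t|n}^{(k)}-\Pr(s_t=k\mid y_1,\dots,y_n)\big|=O_p\big(N^{-6}\log^cN\big).$$

## 5 A Worked Example

### 5.1 The bias of the collapsed filters

Take $r=1$, $M=2$, $p_{jk}=1/2$, $Q_k=1$, $\beta_k=\pm\mu$ and $A_k=a$, with $\mu>0$ and $0<|a|<1$. Let $a$ be among the free parameters. The innovations $u_t=f_t-af_{t-1}$ are independent with density $g=e^\psi$, where
$$\psi(u)=-u^2/2+\log\cosh(\mu u)+\text{const}.$$
Given the factors, the regimes are independent. Formula (C.1) therefore gives
$$W_t^*=\frac{a^{3d}}6\,\psi'''(u_{t-d})\,\frac{g'''(u_t)}{g(u_t)}.$$
The score for $a$ is $S_{t,a}^*=-f_{t-1}\psi'(u_t)$. Using $f_{t-1}=\sum_{i\geq0}a^iu_{t-1-i}$ and three integrations by parts,
$$\mathbb E\big[S_{t,a}^*W_t^*\big]=\frac{a^{4d-1}}6\;\mathbb E\big[u_t\psi'''(u_t)\big]\;\mathbb E\big[\psi''''(u_t)\big].$$

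The first expectation on the right is negative, because $\psi'''(u)=-2\mu^3\,\mathrm{sech}^2(\mu u)\tanh(\mu u)$.

The second is a positive multiple of
$$\int\big(4\,\mathrm{sech}\,v-6\,\mathrm{sech}^3v\big)\,e^{-(v^2-v_0^2)/(2\mu^2)}\,dv,\qquad \cosh^2v_0=3/2.$$
The bracket has the sign of $v^2-v_0^2$, so this integral is strictly increasing in $\mu$. Hence $b_d\ne0$ for all $d$, all $a$ as above, and all $\mu$ with at most one exception.

Lemmas B.1 and B.2 approximate $S_t^*W_t^*$ by continuous functions of finitely many factors, locally uniformly in $\vartheta^0$. So $\mathbb E[S_t^*W_t^*]$ is continuous in $\vartheta^0$, and $b_d\ne0$ on an open set.

### 5.2 Two-step estimation and the backward smoother

The two-step estimator fits $R$ and $C$ by least squares and then maximizes $\sum_th_t$. The proof of Theorem 3 applies with $h_t$ in place of $l_t^{(d)}$, with $\varepsilon$ in place of $\varepsilon^{3d}$, and with reference depth $D=5$.

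In the example, the heat equation for the density of (2) gives
$$W_t^*=a\psi'(u_{t-1})\psi'(u_t)-\tfrac12(1+a^2)\,g''(u_t)/g(u_t).$$
Then $\mathbb E[S_{t,a}^*W_t^*]=a\,\mathbb E[\psi'(u_t)^2]\ne0$, and the bias has order $N^{-1}$.

Kim's backward smoothing recursion is also accurate only to first order. With $p_{jk}=1/2$ it returns the filtered probabilities unchanged. By (3), however, observing $x_2$ changes the exact log-odds of $s_1$ by $-2a\mu\varepsilon\,\psi'(x_2-ax_1)+O(\varepsilon^2)$.

### 5.3 Switching loadings

Now set $\beta_k=0$ and $\sigma^2=1$, and label the regimes $k=\pm1$. Let $\Lambda_k=k\Lambda$ with $|\Lambda|^2=N$, and take the data $(y_1,y_2,y_3)=(\Lambda,\Lambda,0)$.

Only the merge at $t=2$ affects Kim's likelihood. Given $s_2=k$, the component with $s_1=j$ has limiting weight proportional to $e^{ajk}$. Its mean is $\varepsilon aj\{1+o(1)\}$ plus a term free of $j$, and its variance is free of $j$. The density of $y_3$ given $f_2=f$ is proportional to $e^{-a^2f^2/2}$ in the limit. Lemma A.1 gives
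$$\ell_3^{(2)}-\ell_3=\tfrac13a^7(3-a^2)\tanh(a)\,\mathrm{sech}^2(a)\,N^{-3}\{1+o(1)\}.$$
The exponent three in Theorem 1 is therefore attained.

## 6 Conclusions and Discussions

In a large panel, one step of regime memory followed by moment matching is accurate to order $N^{-6}$ for common loadings. This justifies inference from Kim's likelihood up to $n=o(N^{12})$. It also shows that the estimator can be inconsistent in a panel of fixed size.

The results have two limits. Theorems 2 and 3 assume Gaussian errors and common loadings; for switching loadings we have proved only Theorem 1 and its sharpness for Kim's filter. Also, Theorem 3 concerns the maximizer of the collapsed likelihood. It does not cover the fixed point of an EM algorithm built on the backward smoother, whose error is larger by Section 5.2.

## SUPPLEMENTARY MATERIAL

## A Details for Theorem 1

We write $\nu(\chi)=\int\chi\,d\nu$. The third cumulant tensor of $\nu$ is $\kappa_3(\nu)$.

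**Lemma A.1.** *Let $X\ge1$. Let $\nu=\sum_jw_j\mathcal N(m_j,V_j)$ be a probability measure with*
$$|m_j|\le cX,\qquad \|V_j\|\le c,\qquad |m_j-m_{j'}|\le\Delta,\qquad \|V_j-V_{j'}\|\le\Delta^2.$$
*Let $\widehat\nu$ be the Gaussian with the same mean and covariance. Let $\chi(f)=\exp(g^\top f-\frac12f^\top Jf)$, where $|g|\le cX$ and $0\preceq J\preceq cI$. Then*
$$|\log\widehat\nu(\chi)-\log\nu(\chi)|\le c(\Delta X)^3.$$
*If $\Delta X\le1$, then with $\bar m=\sum w_jm_j$ and $\bar V=\sum w_jV_j$,*
$$\widehat\nu(\chi)-\nu(\chi)=-\tfrac16\Big\langle\kappa_3(\nu),\int\nabla^3\chi\,d\mathcal N(\bar m,\bar V)\Big\rangle+O\big((\Delta X)^4\big)\nu(\chi).$$

*Proof.* Put $\mathcal G(m,V)=\int\chi\,d\mathcal N(m,V)$. Then
$$\log\mathcal G=g^\top m-\tfrac12m^\top Jm-\tfrac12\log\det(I+VJ)+\tfrac12(g-Jm)^\top(I+VJ)^{-1}V(g-Jm).$$
Note that $\det(I+VJ)\ge1$. For $|m|\le cX$ and $0\preceq V\preceq cI$, a derivative of $\log\mathcal G$ of order $i$ in $m$ and $i'$ in $V$, with $i+i'\ge1$, is therefore $O(X^{i+2i'})$.

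Let $\Sigma=\sum w_j(m_j-\bar m)(m_j-\bar m)^\top$. For $\lambda\in[0,1]$, put
$$\varphi(\lambda)=\sum_jw_j\,\mathcal G\big(\bar m+\lambda(m_j-\bar m),\,\bar V+\lambda^2(V_j-\bar V)\big),\qquad \widehat\varphi(\lambda)=\mathcal G(\bar m,\bar V+\lambda^2\Sigma).$$
Then $\varphi(1)=\nu(\chi)$ and $\widehat\varphi(1)=\widehat\nu(\chi)$.

Suppose $\Delta X\le1$. Both functions stay within constant factors of $\varphi(0)$, and their $i$th derivatives are $O((\Delta X)^i)\varphi(0)$. By the heat equation $\partial_V\mathcal G=\frac12\nabla_m^2\mathcal G$, they agree to second order at $0$. The same equation gives $\varphi'''(0)=\langle\kappa_3(\nu),\nabla_m^3\mathcal G(\bar m,\bar V)\rangle$, while $\widehat\varphi'''(0)=0$. Taylor's theorem proves both claims.

Suppose $\Delta X>1$. The derivative bounds give
$$|\log\mathcal G(m_j,V_j)-\log\mathcal G(\bar m,\bar V)|\le c(\Delta X)^2.$$
Also $\widehat\nu(\chi)=\mathbb E\,\mathcal G(\bar m+\Sigma^{1/2}Z,\bar V)$ for a standard normal vector $Z$. The function $\log\mathcal G(\cdot,\bar V)$ is a concave quadratic with bounded Hessian and with gradient $O(X)$ at $\bar m$. Bounding it above by its tangent, and using Jensen's inequality for the lower bound, gives
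$$|\log\widehat\nu(\chi)-\log\mathcal G(\bar m,\bar V)|\le c(\Delta X)^2.$$
Since $(\Delta X)^2\le(\Delta X)^3$, the first claim follows. ∎

*Proof of Theorem 1.* Put
$$X_t=\sum_{u=1}^n2^{-|t-u|}\Big(1+\max_k|x_u^{(k)}|\Big),$$
so that $X_{t\pm1}\le2X_t$.

Step (1): We bound the components. In (3), $\|S^{-1}\|\le c_0^{-1}$ for every $V\succeq0$. Hence $|m'|\le c(1+|x_t^{(k)}|)+|m|/2$ and $V'\preceq\varepsilon I$. Merging averages the means. So all means at date $t$ are bounded by $cX_t$.

Step (2): We bound their spread. For $0\le i\le d-1$, consider pairs of unmerged components at date $t$ that share $s_{t-i+1},\dots,s_t$. Let $\Delta_{t,i}$ be the least $\Delta$ such that every such pair has means within $\Delta$ and covariances within $\Delta^2$.

By Step (1), $\Delta_{t,0}\le cX_t$. For common loadings, (3) gives $|m'-x_t|\le c\varepsilon X_t$ and $\|V'-\Omega\|\le c\varepsilon^2$, where $x_t$ and $\Omega$ do not depend on $k$. In both cases $\Delta_{t,0}\le c\varepsilon^\iota X_t$.

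Let $i\le d-2$. Two merged components sharing those $i$ regimes have means within $\Delta_{t,i}$ and covariances within $2\Delta_{t,i}^2$. Apply the same Kalman step to both. The two matrices $S^{-1}$ differ by at most $c\min(1,\Delta_{t,i}^2)\le c\Delta_{t,i}$. The new means therefore differ by at most $c\varepsilon X_t\Delta_{t,i}$, and the new covariances by at most $c\varepsilon^2\Delta_{t,i}^2$.

Thus $\Delta_{t+1,i+1}\le c\varepsilon X_t\Delta_{t,i}$. All components coincide at date $0$, so
$$\Delta_{t,d-1}\le c\,\varepsilon^{d-1+\iota}X_t^d. \tag{A.1}$$

Step (3): We describe the likelihood of the future. Fix $s_{t+1},\dots,s_n$. The density of $y_{t+1},\dots,y_n$ given $f_t=f$ is proportional to $\exp(g_t^\top f-\frac12f^\top J_tf)$, with $g_n=0$ and $J_n=0$.

Put $k=s_{t+1}$, $x=x_{t+1}^{(k)}$ and $\widetilde\Omega=(\Omega_k^{-1}+J_{t+1})^{-1}\preceq\varepsilon I$. Completing the square gives
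$$J_t=A_k^\top(Q_k+\widetilde\Omega)^{-1}A_k,\qquad g_t=A_k^\top(Q_k+\widetilde\Omega)^{-1}\big\{x-\beta_k+\widetilde\Omega(g_{t+1}-J_{t+1}x)\big\}.$$
Hence $0\preceq J_t\preceq cI$ and $|g_t|\le c(1+|x|)+|g_{t+1}|/2$. So $|g_t|\le cX_t$ for every future regime path.

Step (4): We use the telescoping decomposition familiar from filter perturbation theory. Let $\widetilde\mu_t$ and $\widehat\mu_t$ be the unnormalized measures on (label, $f_t$) before and after merging. Let $\chi_t(h,f)$ be the exact density of the future data given the label $h$ and $f_t=f$.

The first two operations of the filter are exact, so $\widetilde\mu_{t+1}(\chi_{t+1})=\widehat\mu_t(\chi_t)$. Also $\widehat\mu_0(\chi_0)=\exp\ell_n$ and $\widehat\mu_n(\chi_n)=\exp\ell_n^{(d)}$. Therefore
$$\ell_n^{(d)}-\ell_n=\sum_{t=1}^n\log\frac{\widehat\mu_t(\chi_t)}{\widetilde\mu_t(\chi_t)}. \tag{A.2}$$

The numerator and denominator are sums over labels and future regime paths, with the same nonnegative coefficients. Lemma A.1 applies to each pair of corresponding terms. By (A.1), the $t$th logarithm is at most $c\varepsilon^{3(d-1+\iota)}X_t^{3d+3}$ in absolute value. Young's convolution inequality completes the proof. ∎

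## B Details for the filter recursions

From now on the loadings are common and Assumptions A–C hold. After decreasing $c_0$, all bounds hold on a neighbourhood of $\Theta$ in the space of all coefficients.

### B.1 Smoothness and forgetting

In model (2), write the component with label $h$ after step $t$ as having weight $e^{v_h}$, mean $x_t+\varepsilon a_h$ and covariance $\varepsilon I+\varepsilon^2H_h$. The state of the filter is $\zeta=(v_h,a_h,H_h)_h$, with $v$ taken modulo constants.

Given the state after step $t-1$, define for each new label $h'$
$$g_{h'}(x)=\sum_{h\to h'}e^{v_h}p_{hh'}\,\mathcal N\Big(x;\ \beta_k+A_k(x_{t-1}+\varepsilon a_h),\ Q_k+\varepsilon I+A_k(\varepsilon I+\varepsilon^2H_h)A_k^\top\Big).$$
The sum is over the $M$ possible predecessors of $h'$. The number $p_{hh'}$ is the transition probability between their last entries, and $k$ is the value of $s_t$. At $t=1$ the matrix $A_k$ is replaced by $0$.

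By (3) and direct differentiation, step $t$ is
$$(v,a,H)_{h'}=\big(\log g_{h'},\nabla\log g_{h'},\nabla^2\log g_{h'}\big)(x_t),\qquad l_t^{(d)}=\log\frac{\sum_{h'}g_{h'}(x_t)}{\sum_he^{v_h}}. \tag{B.1}$$
This is a form of Tweedie's formula (Efron, 2011). Its advantage is that it is smooth at $\varepsilon=0$.

Let $\mathcal K_L$ be the set of states with $|a_h|\le c_1L$ and $\|H_h\|\le c_1L^2$ for all $h$.

**Lemma B.1.** *For $c_1$ large there is $c_2$ with the following property. Let $L\ge2$, $0\le\varepsilon\le L^{-c_2}$, and let the data be bounded by $L$. Let $G_t$ be a fixed partial derivative, of order zero or more, of $l_t^{(d)}$ in $(\vartheta,\varepsilon)$.*

*(1) $|G_t|\le L^c$ and $|\partial_{x_u}G_t|\le L^c\rho^{t-u}$. The second derivative of $G_t$ in a data direction $(\dot x_u)$ is at most $L^c\max_u|\dot x_u|^2$ in absolute value.*

*(2) Starting the filter at an earlier date changes $G_t$ by at most $L^c\rho^t$.*

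*(3) Two runs that lie in $\mathcal K_L$ at date $u<t$ and share $x_u,\dots,x_t$ give values of $l_t^{(d)}$ within $L^c\rho^{t-u}$.*

*The same bounds hold for the predicted regime probabilities.*

*Proof.* If $\varepsilon c_1L^2\le1$, the Gaussians in $g_{h'}$ have means $O(L)$ and covariances bounded above and below. The constants do not depend on $c_1$. Hence the convex set $\mathcal K_L$ is invariant for $c_1$ large, and $|l_t^{(d)}|\le cL^2$.

Each derivative of positive order of the map (B.1) is a polynomial in normalized mixture weights and in derivatives of the logarithms of the summands. It is bounded by $L^c$, uniformly in $v$.

Let $d_*=\max(d-1,1)$, and let $\mathcal T$ be a composition of $d_*$ steps. At $\varepsilon=0$, this map ignores $(a,H)$ and acts on $v$ by
$$e^{v'_{h'}}=\alpha'_{h'}\sum_he^{v_h}\alpha_h\,p_{\mathrm{last}(h),\mathrm{first}(h')},$$
with positive $\alpha,\alpha'$ that do not depend on the state. Its Jacobian in $v$ is a stochastic matrix whose rows all dominate $c_0$ times one probability vector. It therefore contracts $\mathrm{osc}(v)=\max v-\min v$ by the factor $1-c_0$.

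Use the norm $\mathrm{osc}(v)+L^{-c_3}\max_h(|a_h|+\|H_h\|)$. For $c_3$ large, $\|\partial_\zeta\mathcal T\|\le1-c_0/2$ at $\varepsilon=0$. The Jacobian changes by at most $\varepsilon L^c$ for positive $\varepsilon$. So for $c_2$ large, $\|\partial_\zeta\mathcal T\|\le1-c_0/4$ on $\mathcal K_L$.

After $d_*$ steps every run has $\mathrm{osc}(v)\le cL^2$, because each new label is reached from each old label. Together with the contraction, this proves (3).

Now differentiate the recursion in $\vartheta$, $\varepsilon$ and data directions of unit maximum norm. Each derivative $\partial$ satisfies
$$\partial\zeta_{t+d_*}=(\partial_\zeta\mathcal T)\,\partial\zeta_t+\mathcal R_t.$$
Here $\mathcal R_t$ is a polynomial in lower-order derivatives of $\zeta_t$, with coefficients bounded by $L^c$. Induction on the order bounds all derivatives by $L^c$.

Suppose $\partial$ involves a variable on which the maps after date $u+1$ do not depend. Then every term of $\mathcal R_t$ contains a lower-order derivative involving that variable. The same induction gives the bound $L^c\rho^{t-u}$, with $\rho$ enlarged at each order. This proves (1).

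For (2), interpolate linearly between the states of the two runs at date $d_*+1$. Then apply the last argument to the interpolation variable.

The predicted probabilities are smooth functions of $v$ and $P$ with bounded derivatives, so they obey the same bounds. ∎

### B.2 Truncation and stationary limits

Let $L=\lceil\log N\rceil$. Write $z_t=U_0x_t+e_t$, where $x_t=U_0^\top z_t$. The $e_t$ are independent Gaussian vectors with covariance $(\sigma_0^2/N)(I-U_0U_0^\top)$, and they are independent of $(x_t)$. Define
$$\bar x_t=x_t1\{|x_t|\le L\},\qquad \bar e_t=e_t1\{|e_t|\le L\},\qquad \bar z_t=U_0\bar x_t+\bar e_t.$$
Let $f^*$ be the stationary factor process.

**Lemma B.2.** *Let $\varepsilon=\sigma^2/N$.*

*(1) For every $K$,*
$$\sup_t\mathbb E\sup_{U,\vartheta,\sigma^2}\big|l_t^{(d)}(\vartheta,\varepsilon;U^\top z)-l_t^{(d)}(\vartheta,\varepsilon;U^\top\bar z)\big|=O(N^{-K}).$$

*(2) As the starting date tends to $-\infty$, $G_t(\vartheta,0;f^*)$ converges to a stationary ergodic sequence $G_t^*(\vartheta)$. The limit is continuous in $\vartheta$, and its supremum has all moments. For every $k$,*
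$$\Big\|\sup_{\vartheta,\sigma^2}|G_t(\vartheta,\varepsilon;\bar x)-G_t^*(\vartheta)|\Big\|_{L^k}\le cL^c\big(N^{-1/2}+\rho^t\big).$$
*The same bound holds with $\varepsilon=0$.*

*Proof.* By Assumption C(3), $|f_t|$ and $|z_t|$ have sub-Gaussian tails, uniformly in $t$ and $N$. So does $X_t=\sum_u2^{-|t-u|}(1+|z_u|)$. By Step (1) of Section A and (B.1), the untruncated filter lies in $\mathcal K_{X_t}$ at date $t$ and has $|l_t^{(d)}|\le cX_t^2$. This holds for all parameters.

Suppose $X_u\le L$ for $t-L^2\le u\le t$. Then the two runs share their data on this window. They coincide if $t\le L^2$. Otherwise Lemma B.1(3), with $2L$ in place of $L$, bounds their difference by $L^c\rho^{L^2}$. The complementary event has probability at most $cL^2e^{-c'L^2}$. The Cauchy–Schwarz inequality gives (1).

For (2), put $f_u^{[j]}=f_u^*1\{|f_u^*|\le j\}$ for integers $j\geq2$. By Lemma B.1(2), $G_t(\vartheta,0;f^{[j]})$ converges uniformly as the starting date recedes. By Lemma B.1(1), replacing $j$ with $j+1$ changes it by at most $cj^ce^{-c'j^2}$ in $L^k$. This bound holds for the supremum over $\vartheta$ and for every starting date.

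These changes are summable. Hence $G_t^*$ exists, has the stated properties, and is within $O(N^{-1})$ of the limit for $j=L$.

Finally, couple the regime chain with its stationary version, and use the same standardized innovations. This gives $\|\bar x_u-f_u^{[L]}\|_{L^k}\le c(N^{-1/2}+\rho^u)$. Parts (1) and (2) of Lemma B.1 now yield the bound. ∎

Under Assumption D, part (2) and the ergodic theorem give laws of large numbers for polynomials in the $G_t(\vartheta,\varepsilon;\bar x)$. They hold in $L^1$, uniformly in the parameters.

## C Details for Proposition 1

Step (1): We show that the limits exist. Apply Theorem 1 to model (2) with sample sizes $t$ and $t-1$. For fixed data and $D>d$, it gives $l_t^{(d)}-l_t=O(\varepsilon^{3d})$ and $l_t^{(D)}-l_t=o(\varepsilon^{3d})$.

So the Taylor coefficients of $l_t^{(d)}-l_t^{(D)}$ at $\varepsilon=0$ vanish below order $3d$, and $W_t$ is the coefficient of order $3d$. Lemma B.2 gives $S_t^*$, $W_t^*$ and their moments.

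Step (2): We compute $W_t$. Let $\mathbb E_0$ denote expectation over the regimes in model (2) with $\varepsilon=0$. Let $w_{u|u-1}^{(j)}$ be the predicted probabilities in that model. Put
$$T_u(k)=\nabla_x^3\log\sum_jw_{u|u-1}^{(j)}\,p_{jk}\,\phi_j(x\mid x_{u-1})\Big|_{x=x_u},$$
$$\Pi_t=A_{s_t}\,Q_{s_{t-1}}^{-1}A_{s_{t-1}}\cdots Q_{s_{t-d+1}}^{-1}A_{s_{t-d+1}},$$
with $\Pi_t=A_{s_t}$ when $d=1$. We claim that
$$\sum_{t=1}^nW_t=\frac16\sum_{t=d+1}^n\mathbb E_0\left[\Big\langle\Pi_t^{\otimes3}T_{t-d}(s_{t-d+1}),\ \frac{\nabla^3\phi_{s_t}(x_t\mid x_{t-1})}{\phi_{s_t}(x_t\mid x_{t-1})}\Big\rangle\,\Big|\,x_1,\dots,x_n\right]. \tag{C.1}$$

Fix the data, put $u=t-d\ge1$, and write $\psi_j=\log\phi_j(\cdot\mid x_{u-1})$. For $0\le i\le d-1$, take two unmerged components at date $u+i$. Let them share $s_{u+1},\dots,s_{u+i}$, and let $s_u$ equal $j$ and $j'$ respectively. With $\Pi=Q_{s_{u+i}}^{-1}A_{s_{u+i}}\cdots Q_{s_{u+1}}^{-1}A_{s_{u+1}}$, their means and covariances differ by
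$$\varepsilon^{i+1}\Pi\,\nabla(\psi_j-\psi_{j'})(x_u)+O(\varepsilon^{i+2}),\qquad \varepsilon^{2i+2}\Pi\,\nabla^2(\psi_j-\psi_{j'})(x_u)\,\Pi^\top+O(\varepsilon^{2i+3}).$$

For $i=0$ this follows from (3). For $i\le d-2$, merging combines only components with equal $s_u$, so it affects only the remainders. The next Kalman step multiplies the leading mean difference by $\varepsilon Q^{-1}A$. It multiplies the leading covariance difference by the same matrix on the left and by its transpose on the right. This proves the display by induction.

At date $t-1$ the filter merges over $j$. The weights converge to numbers proportional to $w_{u|u-1}^{(j)}p_{j,s_{u+1}}e^{\psi_j(x_u)}$.

The third cumulant of a Gaussian mixture is the third cumulant of its means plus three times the symmetrized covariance between its means and its covariances. Since $\nabla^3\psi_j=0$, the tensor $T_u$ is the same expression in $\nabla\psi_j$ and $\nabla^2\psi_j$. Hence, with $i=d-1$,
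$$\kappa_3=\varepsilon^{3d}\,\Pi^{\otimes3}T_u(s_{u+1})+o(\varepsilon^{3d}).$$

By Step (3) of Section A, the future density along each path converges to a multiple of $f\mapsto\phi_{s_t}(x_t\mid f)$, together with its derivatives. On this function $\nabla_f=-A_{s_t}^\top\nabla_x$. Inserting the expansion of Lemma A.1 in (A.2) gives (C.1). Merges over regimes of index at most zero, and the merge at date $n$, contribute nothing.

Step (3): We show that $\omega_d>0$. Distinct Gaussian densities are linearly independent over the polynomials, as one sees by comparing their decay along a generic line. By Assumption C(2), the true densities $\phi_k(\cdot\mid x)$ are distinct for almost every $x$.

Subtracting (C.1) for $n=t-1$ from (C.1) for $n=t$ gives
$$e^{h_t}W_t-\frac16\sum_k\big\langle O_k,\nabla^3\phi_k(x_t\mid x_{t-1})\big\rangle\in\mathrm{span}\{\phi_k(x_t\mid x_{t-1}):k\le M\}$$
as a function of $x_t$. Here
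$$O_k=\mathbb E_0\big[1\{s_t=k\}\,\Pi_t^{\otimes3}T_{t-d}(s_{t-d+1})\mid x_u,\ u<t\big].$$
The span is finite-dimensional, so the relation passes to the stationary limit along an almost surely convergent subsequence.

Suppose $W_t^*=0$ almost surely. The conditional densities of the factors are positive, so linear independence gives $O_k=0$ for almost all data.

Up to normalization, $O_k$ is a sum over $s_{t-d+1},\dots,s_{t-1}$. Each term is the product of $\prod_{i=t-d+1}^{t-1}\phi_{s_i}(x_i\mid x_{i-1})$, a positive coefficient and the tensor $\Pi_t^{\otimes3}T_{t-d}$. The last two factors do not involve $x_{t-d+1},\dots,x_{t-1}$. Linear independence in $x_{t-1}$, then in $x_{t-2}$, and so on, shows that every such tensor vanishes.

Take the constant regime path $k$ with $A_k^0$ invertible. Then $T_{t-d}(k)=0$ for almost every $x_{t-d}$. So a mixture of $M\ge2$ distinct Gaussians with positive weights is a multiple of one Gaussian. This contradicts linear independence.

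Step (4): We prove identification and nonsingularity. The difference $\mathbb Eh_t^*(\vartheta^0)-\mathbb Eh_t^*(\vartheta)$ is an expected Kullback–Leibler divergence between two predictive mixtures, each with $M$ positive weights. If it vanishes, their components agree up to a permutation.

One permutation occurs for a set of $f_{t-1}^*$ of positive Lebesgue measure. So the triples $(\beta_k,A_k,Q_k)$ agree after relabelling. The predicted probabilities then agree at every date, and hence so do the filtered probability vectors $w_{t|t}$. This gives $w_{t|t}^\top(P-P^0)=0$. By linear independence, $w_{t|t}$ spans $\mathbb R^M$ as $f_t^*$ varies, so $P=P^0$. Thus $\vartheta^0$ is the unique maximizer of $\mathbb Eh_t^*$, up to labels.

Next suppose the score vanishes in a tangent direction, denoted by a dot. Then $\sum_k(\dot w_k\phi_k+w_k\dot\phi_k)=0$, where the $w_k$ are the predicted probabilities. Each $\dot\phi_k/\phi_k$ is a polynomial with mean zero under $\phi_k$. Linear independence gives $\dot w_k=0$ and $\dot\phi_k=0$ at every date. Hence $\dot\beta_k$, $\dot A_k$ and $\dot Q_k$ vanish. It follows that $w_{t|t}^\top\dot P=0$, so $\dot P=0$. The direction is zero, and $\mathcal I$ is nonsingular. ∎

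## D Details for Theorem 2

We compare depth $d$ with the reference depth $D=5d$, at the true parameter. Write $\bar l_t^{(d)}=l_t^{(d)}(\vartheta,\varepsilon;\bar x)$ and $\delta_t=\bar l_t^{(d)}-\bar l_t^{(D)}$. Step (1) of Section C, Lemma B.1 and Taylor's theorem give
$$\delta_t=\varepsilon^{3d}W_t(\bar x)+O(L^c\varepsilon^{3d+1}),\qquad |W_t(\bar x)|\le L^c. \tag{D.1}$$
Let $\mathbb E_{t-1}$ denote conditional expectation given $x_1,\dots,x_{t-1}$.

**Lemma D.1.** *For a multi-index $\alpha$ in $(\vartheta,\varepsilon)$, put*
$$\Upsilon_t=e^{-\bar l_t^{(D)}}\,\partial^\alpha e^{\bar l_t^{(d)}}-1\{\alpha=0\}.$$
*Then $|\Upsilon_t|\le L^c$ and $\sum_{t\le n}\mathbb E|\mathbb E_{t-1}\Upsilon_t|=O(n\varepsilon^{7d})$.*

*Proof.* The first bound follows from Lemma B.1 and (D.1).

Let $\pi_t$ be the true conditional density of $x_t$. Let $\bar\pi_t^{(d)}$ be the predictive density of the filter fed with $\bar x_1,\dots,\bar x_{t-1}$. Its components have means $O(1+|\bar x_{t-1}|)$ and covariances bounded above and below. Moreover,
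$$|\partial^\alpha\bar\pi_t^{(d)}(x)|\le L^c(1+|x|)^c\,\bar\pi_t^{(d)}(x),\qquad \int\partial^\alpha\bar\pi_t^{(d)}=1\{\alpha=0\}.$$

On $|x_t|\le L$ we have $\Upsilon_t=\partial^\alpha\bar\pi_t^{(d)}/\bar\pi_t^{(D)}-1\{\alpha=0\}$. Hence $\int\Upsilon_t\,\bar\pi_t^{(D)}dx_t$ reduces to integrals over $|x_t|>L$. By the Gaussian tails, its expected absolute value is $O(N^{-K})$ for every $K$.

By Theorem 1 and Lemma B.2(1),
$$\sum_t\mathbb E\,\mathrm{KL}\big(\pi_t\|\bar\pi_t^{(D)}\big)=\mathbb E\sum_t\big(l_t-l_t^{(D)}\big)+O(nN^{-K})=O(n\varepsilon^{15d}).$$
The Pinsker and Cauchy–Schwarz inequalities give $\sum_t\mathbb E\int|\pi_t-\bar\pi_t^{(D)}|=O(n\varepsilon^{15d/2})$. Multiplying by the bound $L^c$ on $\Upsilon_t$ proves the lemma. ∎

*Proof of Theorem 2.* By (4), Theorem 1 and Lemma B.2(1), $\ell_n^{(d)}-\ell_n$ differs from $\sum_t\delta_t$ by $O(n\varepsilon^{15d})$ in $L^1$.

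Take $\alpha=0$, so that $\Upsilon_t=e^{\delta_t}-1$. Then $\delta_t=\Upsilon_t-\delta_t^2/2+O(L^c\varepsilon^{9d})$. Lemma D.1, (D.1) and the law of large numbers of Section B give
$$\ell_n^{(d)}-\ell_n=\sum_t(\Upsilon_t-\mathbb E_{t-1}\Upsilon_t)-\tfrac12n\varepsilon^{6d}\omega_d^2+o(n\varepsilon^{6d})\quad\text{in }L^1.$$
Taking expectations proves the first claim.

Divide the martingale differences by $\sqrt n\,\varepsilon^{3d}$. They are then bounded by $L^c/\sqrt n\to0$. Their sum of squares tends to $\omega_d^2$, because the conditional means are negligible by Lemma D.1. A martingale array with these two properties has a sum converging to $\mathcal N(0,\omega_d^2)$ (Hall and Heyde, 1980, Theorem 3.2).

For finite $\lambda$, the log-likelihood ratio therefore converges to $\mathcal N(-\lambda\omega_d^2/2,\lambda\omega_d^2)$. For $\lambda=\infty$ it tends to $-\infty$ in probability. The total variation distance equals $\mathbb E(1-e^{\ell_n^{(d)}-\ell_n})_+$, and the second claim follows. ∎

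## E Details for Theorem 3

Put $\eta=(\vartheta,\sigma^2)$ and $\gamma=n^{-1/2}+\varepsilon^{3d}$, so that $L^c\gamma\to0$. Define
$$\mathcal L_U(\eta)=\sum_tl_t^{(d)}(\vartheta,\sigma^2/N;U^\top\bar z),\qquad \mathcal L=\mathcal L_{U_0}.$$
By Lemma B.2(1), $\mathcal L_U$ may replace the first sum in (4), with a uniform error $O_p(nN^{-K})$ for every $K$.

Step (1): We expand the score. For a first derivative $\partial$, Lemma D.1 applies to $\Upsilon_t=e^{\delta_t}\partial\bar l_t^{(d)}$, and
$$\partial\mathcal L(\eta^0)=\sum_t\Upsilon_t-\sum_t(e^{\delta_t}-1)\,\partial\bar l_t^{(d)}.$$
Apply the martingale argument of Section D to the first sum, and (D.1) to the second. This gives
$$\Delta_n:=n^{-1}\mathcal I^{-1}\partial_\vartheta\mathcal L(\eta^0)=n^{-1/2}Z_n+\varepsilon^{3d}b_d+o_p(\gamma),\qquad Z_n\Rightarrow \mathcal N(0,\mathcal I^{-1}). \tag{E.1}$$
Since $\partial_{\sigma^2}=N^{-1}\partial_\varepsilon$, the same argument gives $\partial_{\sigma^2}\mathcal L(\eta^0)=o_p(n\gamma)$.

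Lemma D.1 for second derivatives yields $\mathbb E\,\partial_\vartheta^2h_t^*(\vartheta^0)=-\mathcal I$. Therefore $n^{-1}\partial_\eta^2\mathcal L\to\mathrm{diag}(-\mathcal I,0)$ in probability. The convergence is uniform in $\sigma^2$ and over shrinking neighbourhoods of $\vartheta^0$.

Step (2): We bound the effect of the loadings. For $U$ rotated as in Section 2.2, put
$$H=U^\top U_0,\qquad U_\perp=(I-U_0U_0^\top)U,\qquad \tau=\|U_\perp\|_F.$$
Then $H\succeq0$ and $H^2=I-U_\perp^\top U_\perp$, so $\|H-I\|\le\tau^2$. Also
$$U^\top\bar z_t-\bar x_t=(H-I)\bar x_t+U_\perp^\top\bar e_t=O(L\tau).$$

For $|\alpha|\le2$, put $g_u(\eta)=\partial_{x_u}\partial_\eta^\alpha\mathcal L$. By Lemma B.1(1), $g_u$ and its derivatives in $\eta$ are bounded by $L^c$, and
$$|\partial^\alpha\mathcal L_U-\partial^\alpha\mathcal L|\le L^cn\tau^2+\tau\Big\|\sum_u\bar e_u\,g_u(\eta)^\top\Big\|_F.$$
Given $(x_t)$, the $\bar e_u$ are independent and centred, with $\mathbb E|\bar e_u|^2\le\sigma_0^2$. So the last sum and its derivatives in $\eta$ have second moments at most $nL^c$. Sobolev's inequality in $\eta$, applied entry by entry, gives the same bound for the supremum over $\eta$. Hence, uniformly in $U$ and $\eta$,
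$$|\partial^\alpha\mathcal L_U-\partial^\alpha\mathcal L|\le O_p(L^c)\,(n\tau^2+\sqrt n\,\tau). \tag{E.2}$$

Step (3): We locate $\widehat U$. We have
$$\sum_t\big(|U^\top z_t|^2-|x_t|^2\big)=-\sum_t|U_\perp x_t|^2+2\sum_tx_t^\top HU_\perp^\top e_t+\sum_t|U_\perp^\top e_t|^2. \tag{E.3}$$
The three terms are bounded as follows.

- The matrix $n^{-1}\sum x_tx_t^\top$ has a positive definite limit. So the first term lies between $-cn\tau^2$ and $-c'n\tau^2$ with probability tending to one.
- The second term is $O_p(\sqrt n)\tau$, because $\mathbb E\|\sum e_tx_t^\top\|_F^2=O(n)$.
- The third term is $o_p(n)\tau^2$, because the Gaussian matrix norm bound gives $\|\sum e_te_t^\top\|=O_p(1+n/N)$.

Compare (4) at $(\widehat U,\widehat\eta)$ and at $(U_0,\widehat\eta)$. By (E.2) and (E.3),
$$0\le\frac N{2\widehat\sigma^2}\big\{-c'n\widehat\tau^2+O_p(\sqrt n)\widehat\tau\big\}+O_p(L^c)(n\widehat\tau^2+\sqrt n\,\widehat\tau)+O_p(nN^{-K}).$$
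Thus $\widehat\tau=O_p(\gamma)$. By (E.2), $\mathcal L_{\widehat U}-\mathcal L$ and its first two derivatives are $O_p(L^cn\gamma^2)=o_p(n\gamma)$, uniformly in $\eta$.

At $U=\widehat U$, the remaining terms of (4) are maximized by
$$\widetilde\sigma^2=\frac N{n(N-r)}\sum_t\big(|z_t|^2-|\widehat U^\top z_t|^2\big).$$
By (E.3), $\widetilde\sigma^2=\sigma_0^2+O_p(\gamma)$. Any other admissible $\sigma^2$ lowers those terms by at least $c'nN(\sigma^2-\widetilde\sigma^2)^2$.

Step (4): We conclude. Comparing $\widehat\eta$ with $(\vartheta^0,\widetilde\sigma^2)$ gives $\mathcal L(\widehat\eta)\ge\mathcal L(\vartheta^0,\widetilde\sigma^2)-o_p(n)$. Moreover, $n^{-1}\mathcal L$ converges uniformly to $\mathbb Eh_t^*(\vartheta)$. Step (4) of Section C then gives $\widehat\vartheta\to\vartheta^0$ in probability.

By Steps (1) and (3), for $\Delta=o_p(1)$ and any admissible $\sigma^2$,
$$\frac{\mathcal L_{\widehat U}(\vartheta^0+\Delta,\sigma^2)-\mathcal L_{\widehat U}(\eta^0)}n=\Delta^\top\mathcal I\Delta_n-\tfrac12\Delta^\top\mathcal I\Delta+o_p(1)\big\{\gamma^2+|\Delta|^2+(\sigma^2-\sigma_0^2)^2\big\}.$$
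Put $\widehat\Delta=\widehat\vartheta-\vartheta^0$, and compare $\widehat\eta$ with $(\vartheta^0+\Delta_n,\widetilde\sigma^2)$. We obtain
$$c'|\widehat\Delta-\Delta_n|^2+c'N(\widehat\sigma^2-\widetilde\sigma^2)^2\le o_p(1)\big\{\gamma^2+|\widehat\Delta-\Delta_n|^2+(\widehat\sigma^2-\widetilde\sigma^2)^2\big\}.$$
Hence $\widehat\Delta=\Delta_n+o_p(\gamma)$. With (E.1), this proves the expansion, part (1), and the necessity in part (2).

Finally, the expansion holds along every sequence with $n\ge N^{7d}$. For such sequences $n^{-1/2}=o(\varepsilon^{3d})$. If $b_d\neq0$, it follows that
$$\lim_{N\to\infty}\ \sup_{n\ge N^{7d}}\Pr\Big(\big|\widehat\vartheta-\vartheta^0-\varepsilon^{3d}b_d\big|>\tfrac12\varepsilon^{3d}|b_d|\Big)=0.$$
This rules out consistency for every sufficiently large fixed $N$. ∎

## F Details for Proposition 2

Since $n\le N^K$, we have $\max_t|z_t|\le L$ with probability tending to one. We work on this event, at an arbitrary parameter value.

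Insert the factor $e^\lambda$, $|\lambda|\le1$, into both the exact and the collapsed likelihoods. The derivative of the exact log-likelihood at $\lambda=0$ is the posterior probability of $s_t=k$.

The proof of Theorem 1 does not use the values of the weights, so it holds for every $\lambda$. In Lemma B.1 the variable $\lambda$ enters only step $t$. Derivatives involving it therefore decay geometrically after that date.

Fix $D>2$. The Taylor coefficients in $\varepsilon$ of $\partial_\lambda(\ell_n^{(2)}-\ell_n^{(D)})$ vanish below order six. Its sixth derivative in $\varepsilon$ is at most $L^c\sum_{i\ge0}\rho^i$. So this function is $O(L^c\varepsilon^6)$.

On the other hand, $\ell_n^{(D)}-\ell_n$ is $O(nL^c\varepsilon^{3D})$ uniformly in $\lambda$, and its second derivative in $\lambda$ is $O(nL^c)$. A difference quotient with step $\varepsilon^{3D/2}$ bounds its first derivative at $0$ by $O(nL^c\varepsilon^{3D/2})$. Choosing $3D/2>K+6$ completes the proof. ∎

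## References

Barigozzi, M. and Massacci, D. (2025). Modelling large dimensional datasets with Markov switching factor models. *Journal of Econometrics*. arXiv:2210.09828.

Blom, H. A. P. and Bar-Shalom, Y. (1988). The interacting multiple model algorithm for systems with Markovian switching coefficients. *IEEE Transactions on Automatic Control* 33, 780–783.

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. *Proceedings of UAI*, 33–42.

Chauvet, M. (1998). An econometric characterization of business cycle dynamics with factor structure and regime switching. *International Economic Review* 39, 969–996.

Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

Diebold, F. X. and Rudebusch, G. D. (1996). Measuring business cycles: a modern perspective. *Review of Economics and Statistics* 78, 67–77.

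Douc, R., Moulines, É. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Annals of Statistics* 32, 2254–2304.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106, 1602–1614.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica* 57, 357–384.

Harrison, P. J. and Stevens, C. F. (1976). Bayesian forecasting. *Journal of the Royal Statistical Society B* 38, 205–247.

Hashimzade, N., Kirsanov, O., Kirsanova, T. and Maih, J. (2024). On Bayesian filtering for Markov regime switching models. arXiv:2402.08051.

Huang, Y., Li, C. and Yao, Q. (2026). Estimation and inference for latent Markov models by Fourier recursions. arXiv:2609.07392.

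Kim, C.-J. (1994). Dynamic linear models with Markov-switching. *Journal of Econometrics* 60, 1–22.

Kim, Y. M. and Kang, K. H. (2019). Likelihood inference for dynamic linear models with Markov switching parameters: on the efficiency of the Kim filter. *Econometric Reviews* 38.

Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability* 14, 144–187.

Olsson, J. and Rydén, T. (2007). Particle filter-based approximate maximum likelihood inference asymptotics in state-space models. *ESAIM: Proceedings* 19, 115–120.

Urga, G. and Wang, F. (2024). Estimation and inference for high dimensional factor model with regime switching. *Journal of Econometrics*. arXiv:2205.12126.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208, 231–248.

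Yuan, C., Xu, S., Kong, X. and Guo, J. (2025). A Markov-switching dynamic matrix factor model for the high-dimensional matrix time series. arXiv:2512.20005.
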